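\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\uno}{{\mathbf 1}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\rk}{\mathrm{rk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
\textsc{\Large\textbf{Lift-and-project ranks of the Minor inequalities and of the Set Covering Polyhedron of Circulant Matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{abstract}
The set covering polyhedra of the circulant matrices $C^k_{2k}$ and $C^k_{3k}$ are described by boolean facets and minor inequalities. We determine, up to absolute constant factors, how many lift-and-project levels each of their non boolean facets requires. If $\kappa$ is the distance from the inequality to the nearest one of the same form that is a sum of rows, then its Sherali--Adams and semidefinite Lov\'asz--Schrijver ranks are $\Theta(\kappa)$ and its Lasserre rank is $\Theta(\sqrt\kappa)$. All but an exponentially small fraction of these facets have $\kappa>k/4$.

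For every circulant matrix $C^k_n$ with $50\le k<n$, we prove that the first two ranks of the polyhedron are $\Theta(k)$, uniformly in $n$, and that its Lasserre rank lies between $\Omega(\sqrt k/\log(4n/k))$ and $\sqrt{3k}+2$.
\end{abstract}

\section{Introduction}

A $0,1$ matrix $A$ with $n$ columns and a cost vector $c$ define the \emph{weighted set covering problem}
\[
\min\{c^Tx:\ Ax\ge\uno,\ x\in\{0,1\}^n\}.
\]
Its linear relaxation is $Q_R(A)=\{x\in[0,1]^n:Ax\ge\uno\}$, and the integer hull $Q(A)$ of this relaxation is the \emph{set covering polyhedron}.

One can pass from $Q_R(A)$ to $Q(A)$ by finding the missing inequalities from the structure of $A$. One can also apply a general lift-and-project hierarchy, such as those of Sherali and Adams \cite{SA}, Lov\'asz and Schrijver \cite{LS} or Lasserre \cite{Las}. The number of levels needed is called the \emph{rank}.

For the circulant matrices $C^k_n$ the first approach has been successful. Cornu\'ejols and Novick \cite{CN} found the ideal ones, Argiroffo and Bianchi \cite{AB} obtained facets from circulant minors, and Aguilera \cite{Ag} characterized these minors. Bianchi, Nasini and Tolomei \cite{BNT} then proved that the boolean facets and the \emph{minor inequalities} describe $Q(C^k_{2k})$ and $Q(C^k_{3k})$. A description for all circular matrices was given later in \cite{BNTT}.

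The inequalities of \cite{BNT} are exponentially many, but they are very simple. They have coefficients $1$ and $2$ and right hand side $3$ or $4$, and one shortest path computation separates them. It is natural to ask whether a few levels of a general hierarchy could replace them.

The closest earlier results concern other circulant matrices. Bianchi, Escalante and Montelar \cite{BEM} proved that $C^k_{sk+1}$ with $s\ge k+1$ has rank $k-1$ for the disjunctive and the linear Lov\'asz--Schrijver operators, and deduced bounds for matrices having such a minor. Bienstock and Zuckerberg \cite{BZ} showed that the Sherali--Adams and semidefinite Lov\'asz--Schrijver ranks of $C_n^{n-1}$ are linear in $n$. The Lasserre rank of this matrix is $\Omega(\sqrt n)$ by Kurpisz \cite{Ku}, and $O(\sqrt n\log n)$ by Kurpisz, Potechin and Wirth \cite{KPW}.

There are also lower bounds for general matrices with $k$ ones per row, in the Lov\'asz--Schrijver \cite{AAT} and Sherali--Adams \cite{CFG} hierarchies. They multiply a fractional cover by roughly $1+d/k$ to make it survive $d$ levels. The integrality gap of $C^k_n$ is at most $1+k/n$. So these arguments can give linear bounds when $n/k$ is bounded, but they stop at levels of order $k^2/n$.

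In this paper we answer the question negatively, facet by facet. To each non boolean facet of $Q(C^k_{2k})$ and $Q(C^k_{3k})$ we attach an integer $\kappa$, its distance to the nearest inequality of the same form that is a sum of rows. Its Sherali--Adams and semidefinite Lov\'asz--Schrijver ranks are $\Theta(\kappa)$, its Lasserre rank is $\Theta(\sqrt\kappa)$, and $\kappa>k/4$ for almost every facet (Theorem \ref{final}). The same orders hold for the minor inequalities of this form for every $C^k_{sk}$, with constants depending on $s$ (Theorem \ref{facets}).

We also bound the ranks of the whole polyhedron. For all $n>k\ge50$, Theorem \ref{all} gives
\[
\frac{k}{600}<\rk_{\SA},\ \rk_{\LS}\le k-1
\qquad\text{and}\qquad
\frac{\sqrt k}{4000\log_2(4n/k)}<\rk_{\Las}<\sqrt{3k}+2 .
\]
Thus the vanishing integrality gap costs nothing in the first two hierarchies and at most a logarithm in the third. We have not tried to optimize the constants.

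\section{Notations, definitions and preliminary results}

We identify a $0,1$ vector with its support, and we write $x(S)=\sum_{j\in S}x_j$ and $|x|=\sum_jx_j$. For a row $C$ of $A$ we put $g_C=x(C)-1$.

For $2\le k<n$, the matrix $C^k_n$ has columns indexed by $\Z_n$ and rows $C^i=\{i,\dots,i+k-1\}$, $i\in\Z_n$. The polyhedron $Q(C^k_n)$ is full dimensional. A facet is \emph{boolean} if it is given by one of the constraints of $Q_R(C^k_n)$.

Let $s\ge2$. A \emph{transversal} is a set $W\subset\Z_{sk}$ with exactly one element in each residue class modulo $k$. Its complement is $\overline W$, and its $(s+1)$-\emph{inequality} is
\begin{equation}\label{minor}
f_W(x):=2x(W)+x(\overline W)-(s+1)\ge0 .
\end{equation}
We use the following results. Positivity of the coefficients in item 1 is from \cite{AB}, and the rest is from \cite{BNT}.

\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}
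\item If $ax\ge\alpha$ defines a non boolean facet of $Q(C^k_n)$ and $a^0=\min_ja_j$, then $a^0>0$ and $a_j\le2a^0$ for every $j$.
\item For every transversal $W$, inequality (\ref{minor}) is valid for $Q(C^k_{sk})$. It is a minor inequality unless $W$ is a row.
\item For $s\in\{2,3\}$ and $k\ge3$, the boolean facets and the inequalities (\ref{minor}) describe $Q(C^k_{sk})$.
\end{enumerate}
\end{theorem}

Consider $s+1$ rows of $C^k_{sk}$, not necessarily distinct, whose union is $\Z_{sk}$. Each residue class has $s$ elements and meets each row once. Hence the columns covered twice form a transversal $W'$, and $f_{W'}$ is the sum of the $s+1$ functions $g_C$. We call such a transversal \emph{trivial}. For any transversal $W$ we define
\[
\kappa(W)=\min\{|W'\setminus W|:\ W'\text{ is a trivial transversal}\}.
\]
Clearly $0\le\kappa(W)\le k$.

Let us recall the three hierarchies. Polynomials in $x$ are regarded as functions on $\{0,1\}^n$. For disjoint sets $I,J$ of columns let $\pi_{I,J}=\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$. Let $L$ be a linear functional on these functions with $L(1)=1$.
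\begin{itemize}
\item $L$ is a \emph{Sherali--Adams functional of level} $d$ if $L(\pi_{I,J})\ge0$ for $|I|+|J|\le d+1$, and $L(\pi_{I,J}\,g_C)\ge0$ for $|I|+|J|\le d$ and every row $C$.
\item $L$ is a \emph{Lasserre functional of level} $d$ if $L(q^2)\ge0$ for $\deg q\le d+1$, and $L(q^2g_C)\ge0$ for $\deg q\le d$ and every row $C$.
\end{itemize}
The corresponding sets of points $(L(x_j))_j$ are $\SA_d(A)$ and $\Las_d(A)$.

For the semidefinite Lov\'asz--Schrijver hierarchy, $\LS_0(A)=Q_R(A)$. A point $y$ lies in $\LS_d(A)$ if there is a positive semidefinite matrix $Y$ such that its first column $Y_*$ and its diagonal both equal $(1,y)$, and, for every other column $Y_j$, both $Y_j$ and $Y_*-Y_j$ lie in the cone generated by $\{1\}\times\LS_{d-1}(A)$.

Each hierarchy starts at $Q_R(A)$ and decreases to $Q(A)$. The \emph{rank} of a valid inequality is the first level at which it holds, and the rank of $Q(A)$ is the largest rank of a facet. We denote the three ranks by $\rk_{\SA}$, $\rk_{\LS}$ and $\rk_{\Las}$. It is well known (see \cite{BCC,Lau}) that, for every set $U$ of at most $d$ columns,
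\begin{equation}\label{disj}
\SA_d(A)\cup\LS_d(A)\subseteq\mathrm{conv}\{x\in Q_R(A):\ x_j\in\{0,1\}\text{ for all }j\in U\}.
\end{equation}

The next two facts are standard.

\begin{lemma}\label{face}
For every $j\in\Z_n$, the face $\{x\in Q_R(C^k_n):x_j=1\}$ is contained in $Q(C^k_n)$.
\end{lemma}

\begin{proof}
The rows avoiding $j$ are intervals of the path $\Z_n\setminus\{j\}$, so they form a totally unimodular matrix. The other rows are redundant on the face.
\end{proof}

\begin{lemma}\label{random}
Let $x$ be a random $0,1$ vector, not necessarily a cover of $A$.
\begin{enumerate}
\item If $\E[\pi_{I,J}\,g_C]\ge0$ for $|I|+|J|\le d$ and every row $C$, then $\E x\in\SA_d(A)\cap\LS_d(A)$.
\item If $\E[q^2g_C]\ge0$ for $\deg q\le d$ and every row $C$, then $\E x\in\Las_d(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\SA_d$ and $\Las_d$ take $L=\E$. For $\LS_d$ use induction on $d$, with $Y$ the matrix of second moments of $(1,x)$. Conditioning on an event $x_j=1$ or $x_j=0$ of positive probability preserves the hypothesis with $d-1$ in place of $d$. So $Y_j$ and $Y_*-Y_j$ lie in the required cone.
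\end{proof}

In section 3 we construct such random vectors for matrices containing a circulant matrix with repeated columns. In section 4 we bound the ranks of $Q(C^k_n)$. In section 5 we relate the ranks of (\ref{minor}) to $\kappa(W)$, and in section 6 we specialize to $C^k_{2k}$ and $C^k_{3k}$.

\section{Thick copies of circulant matrices}

Let $N$ and $p$ be coprime integers with $2\le p<N$. A \emph{copy of $C^p_N$ of width $m$} in $A$ is a family of disjoint sets of columns $B_b$, $b\in\Z_N$, each of size $m$, such that every row of $A$ contains $B_i\cup\dots\cup B_{i+p-1}$ for some $i$. We call these sets \emph{blocks}.

Throughout this section we fix such a copy and write
\[
N=sp+r\quad\text{with }1\le r<p,\qquad g_i=x(B_i\cup\dots\cup B_{i+p-1})-1 .
\]
A point $y$ is \emph{light} if it vanishes outside the blocks and $|y|<s+1$. We look for light points at high levels of the hierarchies. All measures below are supported on $0,1$ vectors vanishing outside the blocks, so the other columns can be ignored.

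For $X\in\{0,\dots,m\}^N$, let $E_X$ denote expectation when $x$ consists of a uniformly random subset of size $X_b$ of each block $B_b$, chosen independently. For $a\in\Z_N$ consider the subsets of $\Z_N$, or $0,1$ vectors,
\[
u^a=\{a,a+p,\dots,a+(s-1)p\},\qquad v^a=\{a,a+p,\dots,a+sp\}.
\]
Let $\mathcal U$ and $\mathcal V$ be the families of all $u^a$ and all $v^a$. The sets $v^a$ are minimum covers of $C^p_N$, while the sets $u^a$ are one element short. We mix the two kinds and repair the violated rows with a third measure.

\begin{lemma}\label{mix}
Let $\Phi$ be a family of nonnegative functions. Suppose that a finite nonnegative measure $H$, whose integral we write $H(\cdot)$, satisfies $H(|x|)\le N/p$ and
\begin{equation}\label{repair}
H(\phi g_i)\ge E_u\phi-2E_v\phi\qquad\text{for all }\phi\in\Phi,\ i\in\Z_N,\ u\in\mathcal U,\ v\in\mathcal V .
\end{equation}
Then there is a random $0,1$ vector $x$ such that $\E x$ is light and $\E[\phi g_C]\ge0$ for all $\phi\in\Phi$ and all rows $C$ of $A$.
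\end{lemma}

\begin{proof}
Consider the measure
\[
\mu=\frac1{(2r+1)N}\Big(\sum_{a\in\Z_N}E_{u^a}+2r\sum_{a\in\Z_N}E_{v^a}+rH\Big).
\]
Its total mass is at least $1$, and
\[
\mu(|x|)\le\frac{s+2r(s+1)+r/p}{2r+1}<s+1 .
\]
Fix $i$. Under $E_X$ the function $g_i$ is the constant $X_i+\dots+X_{i+p-1}-1$. The cyclic gaps of $u^a$ have length $p$, except for one of length $p+r$. So under $E_{u^a}$ we have $g_i=-1$ for exactly $r$ values of $a$, and $g_i\ge0$ for the others. Under every $E_{v^a}$ we have $g_i\ge0$. Moreover, $v=v^{i+r}$ contains $i$ and $i+r$, so $g_i\ge1$ under $E_v$. Summing (\ref{repair}) over the $r$ exceptional sets $u^a$, with this $v$, gives $\mu(\phi g_i)\ge0$.

Every row $C$ satisfies $g_C\ge g_i$ for some $i$. It remains to divide $\mu$ by its total mass.
\end{proof}

If $\Phi$ contains only constants, then $H=0$ satisfies the hypothesis. This settles the case $d=0$ of the two theorems of this section.

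\begin{theorem}\label{linear}
If $d\le m/6$, then $\SA_d(A)\cap\LS_d(A)$ contains a light point.
\end{theorem}

\begin{proof}
Let $d\ge1$, so that $m\ge6$. Let $H$ be $1/(3p)$ times the distribution in which each column of each block is chosen independently with probability $3/m$. Then $H(|x|)=N/p$.

Let $\phi=\pi_{I,J}$ with $|I|+|J|\le d$. Since $3|J|/m\le1/2$,
\[
H(\phi g_i)\ge\frac1{3p}\Big(\frac3m\Big)^{|I|}\Big(1-\frac3m\Big)^{|J|}\Big(\frac{3(pm-|J|)}m-1\Big)
\ge\frac{3p-3/2}{6p}\Big(\frac3m\Big)^{|I|}\ge\frac38\Big(\frac3m\Big)^{|I|}.
\]
If $I\ne\emptyset$, this is at least $m^{-|I|}\ge E_u\phi$. If $I=\emptyset$, then $E_v\phi\ge1-|J|/m\ge1/2$, and the right hand side of (\ref{repair}) is not positive. Lemmas \ref{mix} and \ref{random} complete the proof.
\end{proof}

For the Lasserre hierarchy we must verify (\ref{repair}) for squares. We first reduce the problem to polynomials in the counts $X_b$. The reduction is a simple part of the harmonic decomposition behind Blekherman's theorem on symmetric sums of squares (see \cite{LPWY}).

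\begin{lemma}\label{counts}
Let $m\ge2$ and $\deg q\le d$. There are polynomials $P_0,P_1,\dots,P_\nu$ in $X$, of degree at most $d$, such that
\begin{enumerate}
\item $P_0(X)^2\le E_Xq^2\le P_0(X)^2+\sum_{j\ge1}P_j(X)^2$ if $X\in\{0,1\}^N$;
\item $E_Xq^2\ge P_0(X)^2+\frac T2\sum_{j\ge1}P_j(X)^2$ if $2\le T\le X_b\le m/2$ for all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each block choose an orthonormal basis $c_{b,1},\dots,c_{b,m-1}$ of the vectors of $\R^{B_b}$ with zero sum, and let $\xi_{b,e}=\sqrt m\,c_{b,e}\cdot x$. A direct computation gives
\[
E_X\xi_{b,e}=0,\qquad E_X[\xi_{b,e}\xi_{b,e'}]=\delta_{ee'}\,\omega(X_b),\qquad\text{where }\omega(t)=\frac{t(m-t)}{m-1}.
\]
Let $h_0=1,h_1,\dots,h_\nu$ be all the products of these forms with at most one factor from each block. Let $S_j$ be the set of blocks used by $h_j$. The $h_j$ are orthogonal under every $E_X$, and $E_Xh_j^2=\omega_j(X):=\prod_{b\in S_j}\omega(X_b)$.

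For a set $I$ of columns in the blocks,
\[
E_X\pi_{I,\emptyset}=\prod_b\binom{X_b}{|I\cap B_b|}\Big/\binom m{|I\cap B_b|}.
\]
Hence $E_X[qh_j]$ is a polynomial in $X$ of total degree at most $d+|S_j|$ and of degree at most $m$ in each variable. For $b\in S_j$ it vanishes at all points of $\{0,\dots,m\}^N$ with $X_b\in\{0,m\}$, and therefore on these two hyperplanes. So $E_X[qh_j]=\omega_j(X)P_j(X)$ for a polynomial $P_j$ of degree at most $d$.

Bessel's inequality now reads $E_Xq^2\ge\sum_j\omega_j(X)P_j(X)^2$. If $X\in\{0,1\}^N$, the $h_j$ span all functions on the support of $E_X$, so equality holds, and every $\omega_j(X)$ is $0$ or $1$. This gives item 1. Item 2 follows because $\omega(X_b)\ge T/2\ge1$ in the stated range.
\end{proof}

Next we need one distribution of large counts that controls a polynomial at all the points of $\mathcal U\cup\mathcal V$ simultaneously. Using a separate distribution for each point would lose a factor $N$. We avoid this loss by adding independent noise on dyadic intervals, an idea taken from private counting \cite{DNPR}. We then extrapolate from quadratically spaced nodes, as in the dual polynomial for the OR function \cite{Sp}.

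Put $\ell=\lfloor\log_2(s+1)\rfloor+1\le\log_2(2s+2)$.

\begin{lemma}\label{noise}
Let $d\ge1$. There is a random pair $(T,X)\in\Z\times\Z^N$ with
\[
16000\le T\le X_b\le2T\le64000\,\ell^2d^2\qquad\text{for all }b,
\]
such that, for every polynomial $P$ of degree at most $d$, every $u\in\mathcal U$ and every $v\in\mathcal V$,
\[
P(u)^2\le145\,\E[P(X)^2]\qquad\text{and}\qquad(P(u)-P(v))^2\le\tfrac16\,\E[P(X)^2].
\]
\end{lemma}

\begin{proof}
\emph{The nodes.} Let $t_j=1+j^2$ for $0\le j\le d$. Lagrange interpolation gives $G(0)=\sum_j\lambda_jG(t_j)$ for every univariate $G$ of degree at most $d$, where
\[
|\lambda_j|=\frac{\prod_{i=1}^d(1+i^2)}{(1+j^2)\prod_{0\le i\le d,\ i\ne j}|i^2-j^2|}.
\]
The numerator is at most $d!^2\sinh(\pi)/\pi$. The product in the denominator equals $d!^2$ if $j=0$, and equals $(d-j)!\,(d+j)!/2\ge d!^2/2$ otherwise. Therefore
\[
\sum_j|\lambda_j|\le\frac{\sinh\pi}\pi\Big(1+\sum_{j\ge1}\frac2{1+j^2}\Big)=\cosh\pi<12 .
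\]
Let $\tau$ take the value $t_j$ with probability proportional to $|\lambda_j|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{extra}
G(0)^2\le144\,\E[G(\tau)^2]\qquad\text{whenever }\deg G\le d .
\end{equation}

\emph{The distribution.} Since $\gcd(N,p)=1$, the sequence $0,p,\dots,(N-1)p$ lists $\Z_N$. For each $e=0,\dots,\ell-1$, cut this list into consecutive pieces of length $2^e$, the last of which may be shorter. Let $\mathcal D$ be the family of all the pieces, counted with repetitions. Every element of $\Z_N$ lies in exactly $\ell$ pieces.

For $\zeta\in\Z^{\mathcal D}$ let $X(\zeta)_b=\sum_{D\ni b}\zeta_D$. Put $K=16000\,\ell$ and $\Omega_t=\{Kt,\dots,2Kt\}^{\mathcal D}$. Draw $\tau$, then draw $\zeta$ uniformly from $\Omega_\tau$, and let $T=\ell K\tau$ and $X=X(\zeta)$. The bounds on $T$ and $X$ hold because $1\le\tau\le2d^2$.

\emph{The estimates.} Fix $u$ and $v$. Each $w\in\{u,v\}$ consists of at most two intervals of the list, of length at most $s+1<2^\ell$. Such an interval is a disjoint union of pieces, at most two for each $e$. So $w=X(\epsilon^w)$ for a $0,1$ vector $\epsilon^w$ with at most $4\ell$ ones. Let $\mathcal D'$ be the union of the supports of $\epsilon^u$ and $\epsilon^v$, so that $|\mathcal D'|\le8\ell$.

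For an integer $t\ge0$, let $\Omega^w_t$ be the box of integer vectors $\zeta$ with
\[
Kt\le\zeta_D-\epsilon^w_D\le2Kt-t\quad(D\in\mathcal D'),\qquad Kt\le\zeta_D\le2Kt\quad(D\notin\mathcal D').
\]
Let $G_w(t)$ be the average of $P(X(\zeta))$ over $\Omega^w_t$. As $\Omega^w_0=\{\epsilon^w\}$, we have $G_w(0)=P(w)$.

If $z$ is uniform on $\{\alpha,\dots,\alpha+\beta\}$, then $\E\binom{z-\alpha}i=\frac1{i+1}\binom\beta i$. So $\E z^i$ is a polynomial of degree at most $i$ in $(\alpha,\beta)$. The coordinates of a uniform point of a box are independent, and it follows that $G_w$ is a polynomial in $t$ of degree at most $d$.

Let $t\ge1$ and $\eta=8\ell/K=1/2000$. The boxes $\Omega^u_t$ and $\Omega^v_t$ are contained in $\Omega_t$. They have the same size, which is at least $(1-1/K)^{8\ell}|\Omega_t|\ge(1-\eta)|\Omega_t|$. In particular, their symmetric difference has at most $2\eta|\Omega_t|$ points. If $M_t$ is the average of $P(X(\zeta))^2$ over $\Omega_t$, the Cauchy--Schwarz inequality gives
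\[
G_u(t)^2\le\frac{M_t}{1-\eta},\qquad(G_u(t)-G_v(t))^2\le\frac{2\eta M_t}{(1-\eta)^2}.
\]
Now apply (\ref{extra}) to $G_u$ and to $G_u-G_v$. The lemma follows, since $\E M_\tau=\E[P(X)^2]$, $144/(1-\eta)<145$ and $288\eta/(1-\eta)^2<1/6$.
\end{proof}

\begin{theorem}\label{sos}
If $d\le\sqrt m/(400\log_2(2s+2))$, then $\Las_d(A)$ contains a light point.
\end{theorem}

\begin{proof}
Let $d\ge1$ and take $(T,X)$ from Lemma \ref{noise}. The hypothesis gives $X_b\le m/2$ for all $b$. Define
\[
H(\phi)=\E\Big[\frac{E_X\phi}{2pT}\Big].
\]
Under $E_X$ we have $|x|\le2TN$ and $g_i\ge pT-1\ge2pT/3$. The first bound gives $H(|x|)\le N/p$.

Let $\deg q\le d$, and let $P_j$ be the polynomials of Lemma \ref{counts}. We apply item 2 of that lemma, then Lemma \ref{noise}, and finally item 1:
\begin{align*}
H(q^2g_i)&\ge\frac13\,\E[P_0(X)^2]+\frac{8000}3\sum_{j\ge1}\E[P_j(X)^2]\\
&\ge2(P_0(u)-P_0(v))^2+\sum_{j\ge1}P_j(u)^2\\
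&\ge P_0(u)^2-2P_0(v)^2+\sum_{j\ge1}P_j(u)^2\ \ge\ E_uq^2-2E_vq^2 .
\end{align*}
This is (\ref{repair}) for $\phi=q^2$, and Lemmas \ref{mix} and \ref{random} apply.
\end{proof}

\section{The ranks of $Q(C^k_n)$}

Our upper bounds on the Lasserre rank combine Lemma \ref{face} with multipliers of Chebyshev type. Such multipliers were used for $C^{n-1}_n$ in \cite{KPW}.

\begin{lemma}\label{cert}
Let $L$ be a Lasserre functional of level $d$ for $C^k_n$, and let $f$ be an affine function.
\begin{enumerate}
\item If $f\ge0$ on $Q_R(C^k_n)$ and $\deg q\le d$, then $L(q^2f)\ge0$.
\item Suppose that $f\ge0$ on $Q(C^k_n)$. Let $z=\sum_jb_jx_j$ with $b\ge0$ and $0<\sum_jb_j\le M$. Let $G$ be a univariate polynomial of degree $2e$, where $1\le e\le d-1$, with $G(0)=1$ and $G\le1$ on $[0,M]$. Then $L\big((1-G(z))f\big)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In item 1, Farkas' lemma writes $f$ as a nonnegative combination of the functions $1$, $x_j=x_j^2$, $1-x_j=(1-x_j)^2$ and $g_C$. The claim follows.

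In item 2, Lemma \ref{face} and Farkas' lemma give, for each $j$, a number $\gamma$ such that $f+\gamma(1-x_j)\ge0$ on $Q_R(C^k_n)$. Since $x_jq^2f=(x_jq)^2(f+\gamma(1-x_j))$, item 1 yields
\begin{equation}\label{cond}
L(zq^2f)\ge0\qquad\text{whenever }\deg q\le d-1 .
\end{equation}
Write $1-G(t)=tV(t)$. The polynomial $V$ has degree $2e-1$ and is nonnegative on $[0,M]$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sz}, $V=tV_1^2+(M-t)V_2^2$ with $\deg V_1,\deg V_2\le e-1$. Both $z$ and $M-z$ are nonnegative combinations of $1$, $x_j^2$ and $(1-x_j)^2$. So $V(z)$ is a sum of squares of polynomials of degree at most $e$, and (\ref{cond}) applies.
\end{proof}

For $M,c>0$ and $h=\lceil\sqrt{M/c}\,\rceil$, the Fej\'er kernel defines a polynomial $F=F_{M,c}$ of degree $h-1$ through
\[
F(M\sin^2\theta)=\frac{\sin^2h\theta}{h^2\sin^2\theta}.
\]
It satisfies
\begin{equation}\label{fejer}
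\deg F<\sqrt{M/c},\qquad F(0)=1,\qquad0\le F(t)\le\min\{1,c/t\}\quad\text{for }0<t\le M .
\end{equation}

\begin{theorem}\label{all}
For $2\le k<n$, the ranks of $Q(C^k_n)$ satisfy $\rk_{\SA},\rk_{\LS}\le k-1$ and $\rk_{\Las}<\sqrt{3k}+2$. If $k\ge50$, they also satisfy
\[
\rk_{\SA},\ \rk_{\LS}>\frac k{600}\qquad\text{and}\qquad\rk_{\Las}>\frac{\sqrt k}{4000\log_2(4n/k)} .
\]
\end{theorem}

\begin{proof}
The bound $k-1$ is known \cite{BEM}. If $k-1$ coordinates of a row are $0$ or $1$ at a point of $Q_R(C^k_n)$, then some coordinate equals $1$. So the bound follows from (\ref{disj}) and Lemma \ref{face}.

Let $ax\ge\alpha$ define a non boolean facet, and let $z=ax/\alpha$. Every cover has at least $n/k$ elements, so $\alpha\ge a^0n/k$. By Theorem \ref{known}, the coefficients of $z$ are positive and add up to at most $2k$.

Given $y\in Q_R(C^k_n)$, raise to $1$ a coordinate whose coefficient is $a^0$. Lemma \ref{face} gives $ay+a^0\ge\alpha$. Since $ay\ge a^0$, we conclude that $2z-1\ge0$ on $Q_R(C^k_n)$.

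Let $F=F_{2k,\,2/3}$ and $G(t)=(t-1)(2t-1)F(t)^2$. Then $G(0)=1$. By (\ref{fejer}), $G\le1$ on $[0,1]$ and $G\le2t^2F^2\le8/9$ on $[1,2k]$. We have
\[
z-1=(1-G(z))(z-1)+\big((z-1)F(z)\big)^2(2z-1).
\]
By Lemma \ref{cert}, $L(z-1)\ge0$ for every Lasserre functional of level $\deg F+2<\sqrt{3k}+2$.

For the lower bounds let $m=\lfloor k/50\rfloor\ge k/100$. We choose $N$ and $p$ as follows.
\begin{itemize}
\item If $n\le1.7k$, let $N=7$ and $p=4$.
\item If $n>1.7k$, let $p=2$ and let $N\ge5$ be odd with $0.34k\le n/N\le0.49k$. Such an $N$ exists because the intervals $[0.34N,0.49N]$, $N=5,7,\dots$, cover $[1.7,\infty)$.
\end{itemize}
In both cases $m\le n/N$ and $pn/N+m\le k$. For $b\in\Z$ put $\beta_b=\lfloor bn/N\rfloor$ and $B_b=\{\beta_b,\dots,\beta_b+m-1\}$. Modulo $n$ these are $N$ disjoint sets. If $\beta_{b-1}<i\le\beta_b$, then
\[
\beta_{b+p-1}+m\le\beta_{b-1}+1+pn/N+m\le i+k,
\]
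so $C^i$ contains $B_b,\dots,B_{b+p-1}$. We have a copy of $C^p_N$ of width $m$.

Let $s=\lfloor N/p\rfloor$. We claim that every cover contained in the blocks has at least $s+1$ elements. In the first case $s=1$, and the claim holds because $n>k$. In the second case $3n/N\ge k+m$, so $\beta_{b-1}+m+k\le\beta_{b+2}$. Hence the row starting at $\beta_{b-1}+m$ meets only the blocks $B_b$ and $B_{b+1}$. A cover contained in the blocks thus meets one of every two consecutive blocks, and it has at least $(N+1)/2=s+1$ elements.

Consequently no light point belongs to $Q(C^k_n)$. In both cases $2s+2\le4n/k$, and the lower bounds follow from Theorems \ref{linear} and \ref{sos}.
\end{proof}

\section{The ranks of the minor inequalities of $Q(C^k_{sk})$}

In this section $s,k\ge2$, $n=sk$, and $W$ is a transversal with $\kappa=\kappa(W)\ge1$. We first show that a transversal far from the trivial ones has a thick circulant matrix in its complement. As for the circulant minors of \cite{CN,Ag}, this matrix comes from a cycle winding around $\Z_n$.

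\begin{lemma}\label{greedy}
There are coprime integers $N$ and $p$ with $sp<N<(s+1)p$ such that $C^k_{sk}$ has a copy of $C^p_N$ of width $m=\lceil\kappa/(3s+3)\rceil$ whose blocks lie in $\overline W$.
\end{lemma}

\begin{proof}
Observe that $m\le k\le|\overline W|$. List $\overline W$ in increasing order and cut the list into \emph{groups} of $m$ consecutive elements, discarding at most $m-1$ elements at the end. Extend $\overline W$ and the groups to $\Z$ with period $n$.

For $i\in\Z$, take the last group contained in $(-\infty,i+k)$, and let $\psi(i)$ be its first element plus one. The map $\psi$ is nondecreasing and satisfies $\psi(i+n)=\psi(i)+n$ and $\psi(i)\le i+k$. The interval $[\psi(i),i+k)$ contains $m-1$ elements of that group, at most $m-1$ discarded elements, and at most $m-1$ elements of the next group. Hence
\begin{equation}\label{overlap}
|\overline W\cap[\psi(i),i+k)|\le3(m-1).
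\end{equation}
We claim that the iterates of $\psi$ satisfy
\begin{equation}\label{rotation}
\psi^s(i)<i+n<\psi^{s+1}(i)\qquad\text{for all }i\in\Z .
\end{equation}

If the first inequality fails, then $\psi^h(i)=i+hk$ for $h=1,\dots,s$. So $\overline W$ contains the whole residue class of $i-1$, which is impossible.

Suppose that the second one fails, and let $i_h=\max\{\psi^h(i),\,i+(h-1)k\}$ for $0\le h\le s+1$. Then $i_0=i$, $i_{s+1}=i+n$, and
\[
i_h\le i+hk\le i_{h+1}\le i_h+k\qquad(0\le h\le s).
\]
Thus the row starting at $i_h$ is the disjoint union of $[i_h,i_{h+1})$ and $O_h=[i_{h+1},i_h+k)$. These $s+1$ rows cover $\Z_n$, and their trivial transversal $W'$ is the union of the sets $O_h$ modulo $n$. If $i_h=\psi^h(i)$, then $O_h\subseteq[\psi(i_h),i_h+k)$. Otherwise $O_h$ is empty. By (\ref{overlap}), $|W'\setminus W|\le3(m-1)(s+1)<\kappa$, a contradiction. This proves (\ref{rotation}).

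The map induced by $\psi$ on $\Z_n$ has a cycle. Let $N$ be its length, and let $\dots<a_0<a_1<\cdots$ be the integers representing its elements, so that $a_{b+N}=a_b+n$. On this set $\psi$ is an increasing bijection. Hence $\psi(a_b)=a_{b+p}$ for a fixed integer $p$, and $\gcd(N,p)=1$ because we have a single cycle. By (\ref{rotation}), $sp<N<(s+1)p$. In particular $2\le p<N$.

Let $B_b$ be the group starting at $a_b-1$. Modulo $n$ these are $N$ disjoint subsets of $\overline W$. Since $a_b=\psi(a_{b-p})$, we have $B_b\subseteq[a_b-1,a_{b-p}+k)$. Therefore, if $a_{b-1}\le i<a_b$, the row $C^i$ contains $B_b,\dots,B_{b+p-1}$.
\end{proof}

\begin{theorem}\label{facets}
Let $s,k\ge2$, and let $W\subset\Z_{sk}$ be a transversal with $\kappa=\kappa(W)\ge1$. The ranks of inequality (\ref{minor}) satisfy
\[
\frac\kappa{18(s+1)}<\rk_{\SA},\ \rk_{\LS}\le\kappa
\qquad\text{and}\qquad
\frac{\sqrt{\kappa/(s+1)}}{700\log_2(2s+2)}<\rk_{\Las}\le2\sqrt{s\kappa}+2s+2 .
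\]
\end{theorem}

\begin{proof}
A light point of the copy given by Lemma \ref{greedy} vanishes on $W$ and has coordinate sum less than $s+1$. So it violates (\ref{minor}). The lower bounds follow from Theorems \ref{linear} and \ref{sos}, with $m\ge\kappa/(3s+3)$.

For the upper bounds, take a trivial transversal $W'$ such that $U=W'\setminus W$ has $\kappa$ elements. Write $f=f_W$, $z=x(U)$ and $c=s+1$. On $Q_R(C^k_{sk})$ we have
\begin{equation}\label{two}
f+z\ge f_{W'}\ge0\qquad\text{and}\qquad f-z+c\ge0 .
\end{equation}
Hence $f\ge0$ at every point of $Q_R(C^k_{sk})$ that vanishes on $U$. By Lemma \ref{face}, $f\ge0$ also at every point with a coordinate equal to $1$. So (\ref{disj}) gives $\rk_{\SA},\rk_{\LS}\le\kappa$.

Now let $F_i=F_{\kappa,i}$ and $\Psi=F_1\prod_{i=1}^sF_i$. By (\ref{fejer}),
\[
e:=\deg\Psi\le\sqrt\kappa\,\Big(1+\sum_{i=1}^si^{-1/2}\Big)\le2\sqrt{s\kappa}.
\]
Define
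\[
Z(t)=\frac{\Psi(t)}c\prod_{i=1}^s\Big(1-\frac ti\Big),\qquad R=(t-c)^2Z^2,\qquad S=t(t-c)Z^2,\qquad G=R+S .
\]
Since $tR+(c-t)S=0$, we have the identity
\begin{equation}\label{identity}
f=(1-G(z))f+R(z)(f+z)+S(z)(f-z+c).
\end{equation}
Let $L$ be a Lasserre functional of level $e+2s+2$. We check that it is nonnegative on the three terms.

The polynomial
\[
G=\Big(1-\frac tc\Big)F_1\cdot\Big(1-\frac{2t}c\Big)F_1\cdot\prod_{i=1}^s\Big(\Big(1-\frac ti\Big)F_i\Big)^2
\]
has degree $2(e+s+1)$, and $G(0)=1$. By (\ref{fejer}) and $c\ge2$, each of $(1-t/c)F_1$, $(1-2t/c)F_1$ and $(1-t/i)F_i$ has absolute value at most $1$ on $[0,\kappa]$. So item 2 of Lemma \ref{cert} applies to the first term.

The multiplier $R(z)$ is the square of a polynomial of degree at most $e+s+1$. By (\ref{two}), item 1 of Lemma \ref{cert} applies to the second term.

Finally, $S(z)$ is a positive multiple of $\Psi(z)^2$ times
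\[
\prod_{i=0}^{s+1}(z-i)\prod_{i=1}^s(z-i)=(s+2)!\sum_{I\subseteq U,\ |I|=s+2}\pi_{I,\emptyset}\prod_{i=1}^s\big(x(U\setminus I)+s+2-i\big).
\]
The right hand side is a nonnegative combination of monomials of degree at most $2s+2$, and each monomial equals its own square. So $S(z)$ is a sum of squares of polynomials of degree at most $e+2s+2$. By (\ref{two}), item 1 applies to the third term as well.

Thus (\ref{identity}) gives $L(f)\ge0$.
\end{proof}

\section{The facets of $Q(C^k_{2k})$ and $Q(C^k_{3k})$}

For $s=2,3$ the previous section covers every non boolean facet, and we obtain the following result.

\begin{theorem}\label{final}
Let $s\in\{2,3\}$ and $k\ge3$.
\begin{enumerate}
\item The non boolean facets of $Q(C^k_{sk})$ are given exactly by the inequalities (\ref{minor}) with $\kappa(W)\ge1$.
\item With absolute implied constants, the facet given by $W$ has
\[
\rk_{\SA}=\Theta(\kappa(W)),\qquad\rk_{\LS}=\Theta(\kappa(W)),\qquad\rk_{\Las}=\Theta\big(\sqrt{\kappa(W)}\big).
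\]
\item The fraction of non boolean facets with $\kappa(W)\le k/4$ is at most $(sk)^{s+1}e^{-k/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{known}, every non boolean facet is given by a transversal, and this transversal cannot be trivial.

Conversely, let $\kappa(W)\ge1$. Lemma \ref{greedy} and Theorem \ref{linear}, with $d=0$, give $y\in Q_R(C^k_{sk})$ vanishing on $W$ with $f_W(y)<0$. In particular $\overline W$ is a cover. On the segment from $y$ to $\overline W$ there is a point $y'\ne y$ with $f_W(y')=0$. It has $|y'|=s+1$ and is positive on $\overline W$. Every other transversal meets $\overline W$, so its inequality is strict at $y'$. A point of the segment just before $y'$ therefore violates only the inequality of $W$. This inequality is irredundant in the description of Theorem \ref{known}, which proves item 1.

Item 2 is Theorem \ref{facets}.

For item 3, choose $W$ uniformly among the $s^k$ transversals. For a fixed transversal $W'$, the variable $|W'\setminus W|$ is binomial with $k$ trials and mean at least $k/2$. By Hoeffding's inequality, it is at most $k/4$ with probability at most $e^{-k/8}$. There are at most $(sk)^{s+1}$ trivial transversals, so the stated bound holds among all transversals. Leaving out those with $\kappa(W)=0$ cannot increase the fraction.
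\end{proof}

Hence $o(k)$ levels of the first two hierarchies, or $o(\sqrt k)$ levels of the Lasserre hierarchy, produce only an exponentially small fraction of the facets found in \cite{BNT}.

This is a limitation of the hierarchies, since the polyhedra themselves have small liftings. Indeed, the separation procedure of \cite{BNT} amounts to adding $k$ variables $w_j$ to $Q_R(C^k_{sk})$, with the constraints
\[
w_j\le x_i\quad\text{for }i\equiv j\ (\mathrm{mod}\ k),\qquad|x|+\sum_{j\in\Z_k}w_j\ge s+1 .
\]
For $s=2,3$ this is an exact formulation with $O(k)$ inequalities.

Theorem \ref{all} determines the Lasserre rank of $Q(C^k_n)$ up to a constant factor when $n/k$ is bounded, and shows that it is $k^{1/2-o(1)}$ whenever $\log n=k^{o(1)}$. We do not know whether the logarithmic factor can be removed, or whether the rank really decreases when $n$ is much larger than $k$.

\end{document}
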